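# Maximum Bias and Breakdown of Maximum Association Estimators

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Maximum association estimators search for the projections of two random vectors on which a bivariate association measure, the projection index, is largest. Their influence functions are known at elliptical distributions. We study a positive fraction $\varepsilon$ of arbitrary contamination, assuming that the first canonical correlation $\rho_1$ exceeds the second, $\rho_2$. We obtain the exact maximum bias curve and breakdown point of the weighting vectors for Kendall's correlation at elliptical distributions, and for Spearman's under a monotonicity condition that holds at the normal. We then prove that, at scale mixtures of normals, no projection index has a maximum bias of smaller order than $\sqrt\varepsilon$. At the normal with $\varepsilon\le1/8$, the best attainable squared bias is $\min\{1,\varepsilon(1-\rho_1)/(\rho_1-\rho_2)\}$, up to absolute constants. For indices satisfying a smoothness and boundedness condition, we also give the influence function approximation a uniform remainder and find its range of validity.

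## 1. Introduction

The relation between a $p$-dimensional vector $X$ and a $q$-dimensional vector $Y$ is often summarized by one pair of linear combinations. Alfons, Croux, and Filzmoser (2017), hereafter ACF, select this pair by solving

$$\rho_R(X,Y)=\sup_{\|a\|=\|b\|=1}R(a^\top X,b^\top Y),\tag{1}$$

where the *projection index* $R$ is a bivariate association measure. The maximizers are the *weighting vectors*. For $q=1$ and Kendall's correlation, this is the maximum rank correlation estimator of Han (1987).

The main theorem of ACF gives the influence functions of $\rho_R$ and of the weighting vectors at elliptical distributions. It concerns a fixed outlier whose mass tends to zero. Since the influence functions of the weighting vectors are unbounded, it gives no bound on the damage caused by a given fraction of outliers. ACF name the maximum bias and the breakdown point as open problems.

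We strengthen their theorem in three steps. Theorem 1 makes the expansion uniform in the position of the outlier, for smooth indices with bounded influence. Theorem 2 treats arbitrary contaminating distributions for the two rank correlations. It gives the exact bias curve and breakdown point and, below that point, the exact set of attainable values of each weighting vector. Theorem 3 gives a lower bound at normal scale mixtures that holds for every index, without continuity or monotonicity assumptions, and an index attaining it up to an absolute constant at the normal for $\varepsilon\le1/8$.

Other work on (1) concerns asymptotic normality (Jin and Cui 2010), functional data (Boente and Kudraszow 2020), and sparse computation (Pfeiffer, Alfons, and Filzmoser 2023). The bias and breakdown of a single bivariate rank correlation are understood; see Capéraà and Garralda Guillem (1997), Davies and Gather (2005), and Raymaekers and Rousseeuw (2021). Werner (2021) bounds the fraction of outliers needed to reverse the signs of all coefficients in a linear ranking problem. These results do not give the bias of the maximizing directions.

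The closest methods come from regression. The proof of Theorem 2 adapts an idea of Martin, Yohai, and Zamar (1989), developed further by Berrendero and Zamar (2001): high leverage contamination can give the best value of the criterion to a wrong parameter and the worst value to the right one. A bias of order $\sqrt\varepsilon$ is also known for regression estimators based on monotone criteria of the residual distribution (Yohai and Zamar 1993). An arbitrary index has no such monotonicity, so Theorem 3 requires another argument. We construct a contamination under which a whole arc of projections has the same distribution. This is a projection version of the indistinguishability argument of Huber (1964).

## 2. Definitions and Basic Properties

A projection index is a functional $R$, defined on all bivariate distributions, such that

(i) $R(U,V)=R(V,U)$;

(ii) $R(cU+d,c'V+d')=\operatorname{sign}(cc')R(U,V)$;

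(iii) $|R|\le1$.

The Pearson correlation is included if it is set to zero where it is undefined.

Throughout, $p\ge q\ge1$ and $p\ge2$. The model $H_0$ is elliptical, with nonsingular scatter matrix $\Sigma$ and no mass at its center. Its canonical correlations satisfy $1>\rho_1>\rho_2\ge\rho_3\ge\cdots$, with $\rho_k=0$ for $k>q$. By affine equivariance we work in canonical coordinates: the center is zero, $\Sigma_{XX}=I$, $\Sigma_{YY}=I$, and $\Sigma_{XY}=D$ is the $p\times q$ diagonal matrix with entries $\rho_k$. The true weighting vectors are then $\pm(e_1,e_1)$.

For unit vectors $a,b$, the pair $(a^\top X,b^\top Y)$ has a standardized bivariate elliptical law $F_r$ with $r=r(a,b)=a^\top Db$. Put $\kappa(r)=R(F_r)$. Theorems 1 and 2 use a condition from ACF:

(iv) $\kappa$ is strictly increasing and differentiable on $(-1,1)$.

Let $\angle(a)\in[0,\pi/2]$ be the angle between the lines spanned by $a$ and $e_1$. The diagonal form of $D$ gives

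$$r(a,b)\le\rho_1a_1b_1+\rho_2,\qquad r(a,b)^2\le\|D^\top a\|^2\le\rho_1^2-(\rho_1^2-\rho_2^2)\sin^2\angle(a),\tag{2}$$

and similarly for $b$. The last inequality is an equality on the span of $e_1,e_2$. It follows that

$$\max\{\sin^2\angle(a),\sin^2\angle(b)\}\le\frac{2\{\rho_1-r(a,b)\}}{\rho_1-\rho_2}.\tag{3}$$

### 2.1. Kendall and Spearman Correlation

For independent copies $(U_i,V_i)$ of $(U,V)$, let

$$R_K=E[\operatorname{sign}(U_1-U_2)\operatorname{sign}(V_1-V_2)],\qquad R_S=3E[\operatorname{sign}(U_1-U_2)\operatorname{sign}(V_1-V_3)].$$

For continuous marginals these agree with the usual definitions. At elliptical models $\kappa_K(r)=(2/\pi)\arcsin r$ (Hult and Lindskog 2002), and at the normal $\kappa_S(r)=(6/\pi)\arcsin(r/2)$. Condition (iv) holds in both cases.

### 2.2. An Index Based on the Interquartile Range

The following index is a variant of the construction of Gnanadesikan and Kettenring (1972). Let IQR be the interquartile range, each quartile being the midpoint of its possible values. Define

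$$\ell(s)=\log\frac{\operatorname{IQR}(U+sV)}{\operatorname{IQR}(U-sV)}\quad(s>0),\qquad R_Q=\tanh\Big(\sup_s\ell(s)+\inf_s\ell(s)\Big),$$

with $R_Q=0$ if $\ell$ is not a well-defined bounded function. Interchanging $U$ and $V$ replaces $s$ by $1/s$. Rescaling a variable rescales $s$, and changing its sign negates $\ell$. Hence (i)–(iii) hold. At $F_r$ we have $\ell(s)=\operatorname{artanh}\{2rs/(1+s^2)\}$, so $\kappa_Q(r)=r$.

### 2.3. Maximum Bias

Let $\mathcal N_\varepsilon$ consist of all distributions $(1-\varepsilon)H_0+\varepsilon G$. Write $R_H(a,b)$ for the objective in (1) under $H$, and $\rho_R(H)$ for its supremum. As the supremum need not be attained, let $M_R(H)$ be the set of limits of maximizing sequences. This set is nonempty, and it is the set of maximizers when $R_H$ is continuous. The maximum bias is

$$B_R(\varepsilon)=\sup_{H\in\mathcal N_\varepsilon}\ \sup_{(a,b)\in M_R(H)}\max\{\angle(a),\angle(b)\}.$$

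The breakdown point is $\inf\{\varepsilon:B_R(\varepsilon)=\pi/2\}$. An angle of $\pi/2$ means that the fitted variate is uncorrelated with the true one.

## 3. Influence Functions With a Uniform Remainder

Let $\Delta_z$ be the point mass at $z$. We use the following condition.

(v) The function $\kappa$ is $C^2$ near $\rho_1$, with $\kappa'(\rho_1)>0$. For $0\le\varepsilon\le\varepsilon_0$ and $|r|\le\rho_1$,
$$R\big((1-\varepsilon)F_r+\varepsilon\Delta_{(u,v)}\big)=\kappa(r)+\varepsilon\Psi(\varepsilon,r,u,v),$$
where $\Psi$ is bounded and, for $r$ near $\rho_1$, has bounded continuous derivatives up to order two.

Both rank correlations satisfy (v) at the normal; see Appendix A.1. For $z=(x,y)$, let IF be the value of $\Psi(0,\rho_1,\cdot,\cdot)$ at $(x_1,y_1)$, and let $\mathrm{IF}_1,\mathrm{IF}_2$ be its partial derivatives there. With $y_k=0$ for $k>q$, the influence functions found by ACF are IF for $\rho_R$ and

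$$\mathrm{IF}_\alpha=\sum_{k=2}^p\frac{\rho_1\mathrm{IF}_1x_k+\rho_k\mathrm{IF}_2y_k}{\kappa'(\rho_1)(\rho_1^2-\rho_k^2)}e_k,\qquad \mathrm{IF}_\beta=\sum_{k=2}^q\frac{\rho_k\mathrm{IF}_1x_k+\rho_1\mathrm{IF}_2y_k}{\kappa'(\rho_1)(\rho_1^2-\rho_k^2)}e_k$$

for the weighting vectors. All proofs are in the Appendix.

**Theorem 1.** *Assume (i)–(v). There are $C,\varepsilon_1>0$, depending only on $R$ and $H_0$, with the following property. Let $\varepsilon\le\varepsilon_1$, $z\in\mathbb R^{p+q}$, $L=1+\|z\|$, and $H=(1-\varepsilon)H_0+\varepsilon\Delta_z$. Then every $(a,b)\in M_R(H)$ with $a_1\ge0$ satisfies*

$$\|(a,b)-(e_1,e_1)\|\le C\min\{\varepsilon L,\sqrt\varepsilon\},\tag{4}$$

$$\|(a,b)-(e_1,e_1)-\varepsilon(\mathrm{IF}_\alpha,\mathrm{IF}_\beta)\|\le C\varepsilon^2L^3.\tag{5}$$

*Moreover, $|\rho_R(H)-\kappa(\rho_1)-\varepsilon\,\mathrm{IF}|\le C\varepsilon^2L^2$.*

Fixing $z$ and letting $\varepsilon\to0$ recovers the formulas of ACF for these indices. More generally, the remainder in (5) is $o(\varepsilon L)$ whenever $L=o(\varepsilon^{-1/2})$.

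This range cannot be enlarged. Fix $(x_1,y_1)$ with $\mathrm{IF}_1\ne0$, take $x_2=s\varepsilon^{-1/2}$, and set the other coordinates to zero. The linear term then has size proportional to $s\sqrt\varepsilon$, while the true displacement is at most $C\sqrt\varepsilon$ for every $s$.

## 4. Maximum Bias and Breakdown Point

Put $m=2$ for Kendall's correlation and $m=3$ for Spearman's. Define $\delta=1-(1-\varepsilon)^m$ and

$$\varepsilon^*=1-\Big(1+\frac{\kappa(\rho_1)-\kappa(\rho_2)}2\Big)^{-1/m}.\tag{6}$$

For $0<\varepsilon<\varepsilon^*$, let $r_\varepsilon\in(\rho_2,\rho_1)$ solve

$$\kappa(r_\varepsilon)=\kappa(\rho_1)-2\{(1-\varepsilon)^{-m}-1\}.\tag{7}$$

**Theorem 2.** *Let $R$ be $R_K$ or $R_S$, and assume (iv).*

*(a) Let $0<\varepsilon<\varepsilon^*$. As $H$ ranges over $\mathcal N_\varepsilon$ and $(a,b)$ over $M_R(H)$, the closures of the sets of values of $a$ and of $b$ are*

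$$\{a:\|a\|=1,\ \|D^\top a\|\ge r_\varepsilon\}\qquad\text{and}\qquad\{b:\|b\|=1,\ \|Db\|\ge r_\varepsilon\}.$$

*(b) The breakdown point is $\varepsilon^*$, and for $0<\varepsilon<\varepsilon^*$,*

$$\sin^2B_R(\varepsilon)=\frac{\rho_1^2-r_\varepsilon^2}{\rho_1^2-\rho_2^2}.\tag{8}$$

*(c) The supremum of $\rho_R$ over $\mathcal N_\varepsilon$ is $(1-\varepsilon)^m\kappa(\rho_1)+\delta$ for all $0<\varepsilon<1$. The infimum is $(1-\varepsilon)^m\kappa(\rho_1)-\delta$ for $0<\varepsilon\le\varepsilon^*$.*

The contaminations used in the proof move all solutions to the prescribed direction, so the choice among maximizers plays no role. They have a density whenever $H_0$ has one, so the bias is not caused by tied observations either.

The bias curve does not depend on the dimensions. For Kendall's correlation it does not depend on the elliptical generator, and

$$B_K(\varepsilon)^2\sim\frac{4\pi\rho_1\sqrt{1-\rho_1^2}}{\rho_1^2-\rho_2^2}\,\varepsilon\qquad(\varepsilon\to0).$$

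By (6), the breakdown point is always below 18.4% for Kendall and 12.7% for Spearman. The familiar bivariate values, which refer to a reversal of sign, are 29.3% and 20.6% (Davies and Gather 2005). In the contamination experiment of ACF, the model is normal with $\rho_1=0.5$ and $\rho_2=0$. There the breakdown points are about 7.4% and 7.0%, and 1% of contamination can turn the Kendall weighting vector by $27^\circ$.

At the normal, $B_K(\varepsilon)\le B_S(\varepsilon)$ for all $\varepsilon$ and $\Sigma$. To see this, fix $r\in(\rho_2,\rho_1)$ and put $x=\{\kappa_K(\rho_1)-\kappa_K(r)\}/2$. By (7), Kendall reaches the level $r$ when $(1-\varepsilon)^{-1}=(1+x)^{1/2}$. Since $\kappa_S'\le\frac32\kappa_K'$, Spearman reaches it when $(1-\varepsilon)^{-1}$ is at most $(1+3x/2)^{1/3}\le(1+x)^{1/2}$.

## 5. Minimax Bias Over All Projection Indices

One might hope that a redescending index would remove the square root in the bias. At normal scale mixtures, which include the multivariate $t$-distributions, no index does.

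**Theorem 3.** *There are absolute constants $c,C>0$ such that the following statements hold, with*

$$\Lambda(\varepsilon)=\min\Big\{1,\frac{\varepsilon(1-\rho_1)}{\rho_1-\rho_2}\Big\}.$$

*(a) If $H_0$ is a scale mixture of normals, then $\sin^2B_R(\varepsilon)\ge c\Lambda(\varepsilon)$ for every $R$ satisfying (i)–(iii) and every $0<\varepsilon<1$.*

*(b) If $H_0$ is normal and $0<\varepsilon\le1/8$, then $\sin^2B_{R_Q}(\varepsilon)\le C\Lambda(\varepsilon)$.*

In the setting of (b), the minimax value $\inf_R\sin^2B_R(\varepsilon)$ is thus of order $\Lambda(\varepsilon)$, uniformly in $p$, $q$, $\Sigma$, and $\varepsilon$. The lower bound holds even for an index chosen with knowledge of $H_0$ and $\varepsilon$. It covers the M-association of ACF and any index derived from an affine equivariant bivariate scatter matrix, however robust.

Equations (7) and (8) give $\sin^2B_K(\varepsilon)\le6\pi\varepsilon/(\rho_1-\rho_2)$. At normal scale mixtures, Kendall's correlation is therefore minimax among projection indices up to a factor depending only on $1-\rho_1$.

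The square root is a limitation of criterion (1). At the centered normal, the matrix depth estimator of Chen, Gao, and Ren (2018) estimates $\Sigma$ with contamination error $O(\varepsilon)$. For fixed $\Sigma$ with $\rho_1>\rho_2$, the first canonical vectors computed from it inherit that rate.

## 6. Conclusions

For smooth indices with bounded influence, the influence function describes the weighting vectors only for outliers at distance $o(\varepsilon^{-1/2})$. For the rank correlations, the worst case is given exactly by (6)–(8). At normal scale mixtures, changing the index cannot improve the order $\sqrt\varepsilon$.

All results concern population functionals. We have not determined the sharp constants in Theorem 3, nor the infimum of $\rho_R$ beyond the breakdown point.

## Appendix: Proofs

### A.1. Proof of Theorem 1

The objective is $\kappa(r)+\varepsilon\Psi(\varepsilon,r,a^\top x,b^\top y)$ with $r=r(a,b)$. Comparison with $(e_1,e_1)$ shows that each element of $M_R(H)$ satisfies $\kappa(\rho_1)-\kappa(r)\le2\varepsilon\sup|\Psi|$. Hence $\rho_1-r=O(\varepsilon)$. By (2) and (3), for small $\varepsilon$ we have $a_1,b_1>0$, and $\theta=(a_2,\dots,a_p,b_2,\dots,b_q)$ is $O(\sqrt\varepsilon)$, uniformly in $z$. The objective is smooth in this region, so $\theta$ is a maximizer and a stationary point.

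In these coordinates $r$ is smooth, and $r=\rho_1-\theta^\top Q\theta/2+O(\|\theta\|^4)$, where

$$\theta^\top Q\theta=\rho_1\|\theta\|^2-2\sum_{k=2}^q\rho_ka_kb_k.$$

The matrix $Q$ is positive definite. Write $J(\varepsilon,\theta)$ for $\Psi(\varepsilon,r,a^\top x,b^\top y)$. By (v), $\nabla J$ and $\partial_\varepsilon\nabla J$ are $O(L)$, and $\nabla^2J=O(L^2)$, where $\nabla$ refers to $\theta$. Stationarity gives

$$\kappa'(\rho_1)Q\theta=\varepsilon\nabla J(\varepsilon,\theta)+O(\|\theta\|^3).$$

Since $\|\theta\|^2=O(\varepsilon)$, we get $\theta=O(\varepsilon L)$, which proves (4). Replacing $\nabla J(\varepsilon,\theta)$ by $\nabla J(0,0)$ then yields

$$\kappa'(\rho_1)Q\theta=\varepsilon\nabla J(0,0)+O(\varepsilon^2L^3).$$

The entries of $\nabla J(0,0)$ are $\mathrm{IF}_1x_k$ and $\mathrm{IF}_2y_k$. Inverting the blocks of $Q$, and noting that $a_1-1$ and $b_1-1$ are $O(\|\theta\|^2)$, proves (5). Finally, the maximum equals $\kappa(\rho_1)+\varepsilon\,\mathrm{IF}+O(\|\theta\|^2+\varepsilon^2+\varepsilon L\|\theta\|)$, which gives the last assertion. ∎

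To check (v) for the rank correlations at the normal, expand the expectations of Section 2.1 according to which draws equal $(u,v)$. Then $\Psi$ is a polynomial in $\varepsilon$. Its coefficients are linear combinations of

$$1,\quad\kappa(r),\quad\Phi(u),\quad\Phi(v),\quad\Phi(u)\Phi(v),\quad\Phi_r(u,v),\quad\Phi_{r/\sqrt2}(u,0),\quad\Phi_{r/\sqrt2}(0,v),$$

where $\Phi$ and $\Phi_r$ are the univariate and bivariate standard normal distribution functions. All have bounded derivatives up to order two when $|r|$ is bounded away from 1.

### A.2. Proof of Theorem 2

**Step 1: bounds valid for every contamination.** Each index is the expectation of a symmetric kernel $\phi$ of $m$ independent points. For Kendall, $\phi$ is the sign of concordance of the pair. For Spearman,

$$\phi=\tfrac12\sum\operatorname{sign}(u_i-u_j)\operatorname{sign}(v_i-v_k),$$

summed over the six permutations $(i,j,k)$ of $(1,2,3)$. Without ties, inspection of the possible orderings shows that $\phi=1$ if at least two of the three pairs are concordant, and $\phi=-1$ otherwise. With ties, $\phi$ is the average of these values when ties are broken at random, independently in the two coordinates. Thus $|\phi|\le1$, and for $H\in\mathcal N_\varepsilon$,

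$$R_H(a,b)=(1-\varepsilon)^m\kappa(r(a,b))+\delta\,\Theta_H(a,b),\qquad|\Theta_H|\le1.\tag{9}$$

Here $\Theta_H$ is the mean of $\phi$ given that at least one draw is contaminated.

It follows that $|\rho_R(H)-(1-\varepsilon)^m\kappa(\rho_1)|\le\delta$. Also, for $\varepsilon<\varepsilon^*$, every $(a,b)\in M_R(H)$ has $r(a,b)\ge r_\varepsilon$. This gives one inclusion in (a).

**Step 2: a family of contaminations.** Fix $w\in\mathbb R^p\setminus\{0\}$. Let $G_n$ be the law of $Z+nS(w,e_1)$, where $Z\sim H_0$ and $S$ is independent and uniform on $[1,2]$. Put $H_n=(1-\varepsilon)H_0+\varepsilon G_n$ and $\sigma(a,b)=\operatorname{sign}\{(w^\top a)b_1\}$.

Two independent draws, at least one from $G_n$, differ by $Z-Z'+n(S-S')(w,e_1)$, where $S'=0$ if the second draw is from $H_0$. Since $S\ne S'$ almost surely, their projections have concordance sign $\sigma(a,b)$ with probability tending to one. The convergence is uniform on compact subsets of $\{\sigma\ne0\}$. In a triple containing a contaminated draw, at least two pairs are of this kind. For both indices, therefore,

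$$\Theta_{H_n}\to\sigma\quad\text{locally uniformly on }\{\sigma\ne0\}.\tag{10}$$

**Step 3: the choice of $w$.** Let $\varepsilon<\varepsilon^*$. Take a unit vector $a^*$ with $a_1^*>0$ and $r_*:=\|D^\top a^*\|\in(r_\varepsilon,\rho_1)$. Put

$$b^*=D^\top a^*/r_*,\qquad w=(r_*^2I-DD^\top)a^*.$$

Then $w\ne0$, $w^\top a^*=0$, and $b_1^*>0$. We claim that

$$\sigma(a,b)\ge0\ \text{ and }\ r(a,b)\ge r_*\quad\Longrightarrow\quad(a,b)=\pm(a^*,b^*).\tag{11}$$

Since $r_*>\rho_2$, (2) gives $a_1b_1>0$. After a joint change of sign, $a_1,b_1>0$ and $w^\top a\ge0$. Set $c_1=\rho_1^2-r_*^2$ and $c_k=r_*^2-\rho_k^2$ for $k\ge2$; all are positive. The inequality $\|D^\top a\|\ge r_*$ reads

$$\sum_{k\ge2}c_ka_k^2\le c_1a_1^2,$$

and $a^*$ satisfies it with equality. By the Cauchy–Schwarz inequality,

$$w^\top a=\sum_{k\ge2}c_ka_ka_k^*-c_1a_1a_1^*\le0,$$

with equality only if $a=a^*$. Thus $a=a^*$, and $r(a^*,b)\ge r_*$ forces $b=b^*$. This proves (11).

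**Step 4: convergence of the solutions.** There are points with $\sigma=1$ arbitrarily close to $(a^*,b^*)$. By (9) and (10),

$$\liminf_n\rho_R(H_n)\ge V:=(1-\varepsilon)^m\kappa(r_*)+\delta>(1-\varepsilon)^m\kappa(\rho_1)-\delta.$$

The strict inequality holds because $r_*>r_\varepsilon$.

Let $(a,b)$ be a subsequential limit of points that maximize $R_{H_n}$ to within $1/n$. If $\sigma(a,b)=-1$, then (10) contradicts the last display. Hence $\sigma(a,b)\ge0$, and (9) gives $r(a,b)\ge r_*$. By (11), $(a,b)=\pm(a^*,b^*)$. Every element of $M_R(H_n)$ is a limit of such approximate maximizers, so the whole set $M_R(H_n)$ converges to $\{\pm(a^*,b^*)\}$.

The vectors $\pm a^*$ are dense in the first set in (a), which proves the assertion for $a$. For $q\ge2$, interchange the roles of $X$ and $Y$ to obtain the assertion for $b$. For $q=1$ it is trivial.

**Step 5: parts (b) and (c).** Formula (8) follows from (a) and (2), with equality in the span of $e_1,e_2$. As $\varepsilon\uparrow\varepsilon^*$, we have $r_\varepsilon\downarrow\rho_2$. The neighborhoods are nested, so $B_R(\varepsilon)=\pi/2$ exactly when $\varepsilon\ge\varepsilon^*$.

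For (c), taking $w=e_1$ and evaluating at $(e_1,e_1)$ attains the upper bound of Step 1 in the limit. If $w=-e_1$, then $\sigma\ge0$ implies $r\le\rho_2$, by (2). The subsequence argument of Step 4 gives

$$\limsup_n\rho_R(H_n)\le\max\{(1-\varepsilon)^m\kappa(\rho_1)-\delta,\ (1-\varepsilon)^m\kappa(\rho_2)+\delta\}.$$

The first entry is the maximum when $\varepsilon\le\varepsilon^*$. ∎

### A.3. Proof of Theorem 3(a)

We find $H\in\mathcal N_\varepsilon$ under which every pair of directions near the truth has the same projected law as a distant pair. The letters $c,C$ denote positive absolute constants, and a hat denotes the Fourier transform.

Let $K=\{\eta\in\mathbb R^2:|\eta_2|\le|\eta_1|\}$. For parameters $\lambda,\lambda'\in[0,1]$ and $(\eta,\eta')\in K\times K$, put

$$\tau=\operatorname{sign}(\eta_1)(\eta_1^2+\lambda\eta_2^2)^{1/2},\qquad\tau'=\operatorname{sign}(\eta_1')(\eta_1'^2+\lambda'\eta_2'^2)^{1/2}.$$

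Call a finite positive measure $\mu$ on $\mathbb R^4$ *flat* if, on $K\times K$, $\hat\mu$ depends only on $(\tau,\tau')$. For a function $f$ on $K\times K$, define

$$\|f\|_\flat=\inf\{\mu(\mathbb R^4):\ \mu\text{ is flat, and some complex measure }\nu\text{ has }|\nu|\le\mu\text{ and }\hat\nu=f\text{ on }K\times K\}.$$

Convergent sums and convolutions of flat measures are flat. Hence $\|\cdot\|_\flat$ is countably subadditive and submultiplicative. For $\gamma>0$, the function $g_\gamma=\exp\{-\gamma(\tau^2+\tau'^2)\}$ is the transform of a flat, possibly degenerate, normal law. Thus $\|g_\gamma\|_\flat\le1$.

We say that $\psi$ has *size* at most $A$ if $\psi=\eta_1h(\eta_2/\eta_1)$ or $\psi=\eta_1'h(\eta_2'/\eta_1')$, where $\|h\|_{C^3[-2,2]}\le A$. We set $\psi=0$ at the vertex of the relevant cone.

**Lemma 1.** *If $\psi$ has size at most $A$, then $\|\psi g_\gamma\|_\flat\le CA/\sqrt\gamma$.*

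*Proof.* Dilations preserve flatness, so assume $\gamma=1$. By symmetry, let $\psi$ depend on $\eta$.

We first construct a heavy-tailed planar law whose transform on $K$ depends only on $\tau$. The construction uses the classical representation of bivariate Cauchy laws (Ferguson 1962). For $N(s)=(1+\lambda s^2)^{1/2}$ and $|s|\le1$,

$$N(s)=(1+\lambda)^{-1/2}+\tfrac12\int_{-1}^1|s-u|N''(u)\,du.$$

Indeed, both sides are even, have the same second derivative, and agree at $s=1$.

With independent standard Cauchy variables $T,T'$, put $W_1=\frac12(1+\lambda)^{-1/2}(T+T',T-T')$. Its characteristic function is $\exp\{-(1+\lambda)^{-1/2}\max(|\eta_1|,|\eta_2|)\}$. Let $W_2$ be an independent Cauchy vector with characteristic function

$$\exp\Big\{-\tfrac12\int_{-1}^1|\eta_2-u\eta_1|N''(u)\,du\Big\}.$$

Then $W=W_1+W_2$ has characteristic function $e^{-|\tau|}$ on $K$.

Since $0\le N''\le1$, both coordinates of $W_2$ have scale at most 1, so $P(\|W_2\|_\infty\le4)\ge1/2$. The density of $W_1$ is bounded below on bounded sets, uniformly in $\lambda$. The density of $W$ is therefore at least $c$ on the unit disc.

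Let $S$ be independent with density $s^{-3/2}/2$ on $[1,\infty)$. The transform of $SW$ on $K$ is $E[e^{-S|\tau|}]$, and its density at $x$ is at least

$$c\int_{\max(1,\|x\|)}^\infty s^{-2}s^{-3/2}\,ds\ge c(1+\|x\|)^{-5/2}.\tag{12}$$

Next choose a fixed smooth function $\omega$, equal to 1 on $[-1,1]$ and supported in $(-2,2)$. Let

$$f(\eta)=\eta_1(h\omega)(\eta_2/\eta_1)\exp(-\eta_1^2-\lambda\eta_2^2),$$

extended by zero where $|\eta_2|\ge2|\eta_1|$. On its support $\eta_1^2\ge\|\eta\|^2/5$. Hence, away from the origin and for multi-indices $|j|\le3$,

$$|\partial^jf(\eta)|\le CA\|\eta\|^{1-|j|}e^{-\|\eta\|^2/10}.$$

Use a smooth dyadic partition of unity to write $f=\sum_{k\in\mathbb Z}f_k$, with $f_k$ supported in $2^{k-1}\le\|\eta\|\le2^{k+1}$. Three integrations by parts bound the inverse transforms by

$$|\check f_k(x)|\le CA\,2^{3k}e^{-4^k/40}(1+2^k\|x\|)^{-3}.$$

Weaken the exponent $-3$ to $-5/2$ and use $1+2^k\|x\|\ge\min(1,2^k)(1+\|x\|)$. The sum over $k$ converges, and

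$$|\check f(x)|\le CA(1+\|x\|)^{-5/2}.$$

By (12), the complex measure $\check f(x)\,dx$ is dominated by $CA$ times the law of $SW$. Take the product of each of these two measures with the normal law having transform $e^{-\tau'^2}$. This gives the required $\nu$ and $\mu$. ∎

**Lemma 2.** *There is an absolute constant $C_1$ with the following property. If $\psi_1,\psi_2$ have sizes at most $A_1,A_2$ and $x=C_1A_1A_2/\gamma\le1/2$, then $\|g_\gamma(e^{\psi_1\psi_2}-1)\|_\flat\le2x$.*

*Proof.* The $n$th term of the exponential series is $(\psi_1g_{\gamma/(2n)})^n(\psi_2g_{\gamma/(2n)})^n/n!$. By Lemma 1, its norm is at most $(2nC^2A_1A_2/\gamma)^n/n!$. This is at most $x^n$ if $C_1=2eC^2$. Sum over $n\ge1$. ∎

**Decomposition of the model.** Suppose first that $H_0$ is normal. Fix $t\in(0,1]$ and let $L_0$ be the law of $(X_1,tX_2,Y_1,tY_2)$, with $Y_2=0$ if $q=1$. Its transform is

$$\chi=\exp\{-\tfrac12(\eta_1^2+t^2\eta_2^2+\eta_1'^2+t^2\eta_2'^2)-\rho_1\eta_1\eta_1'-\rho_2t^2\eta_2\eta_2'\},$$

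with the terms in $\eta_2'$ omitted if $q=1$. We factor $\chi$ on $K\times K$ in three cases. In each case $P$ is a probability measure, and $\rho_0>0$ is a small absolute constant fixed in Case 3.

*Case 1: $q\ge2$.* Take $\lambda=\lambda'=t^2$ and $\gamma=(1-\rho_1)/2$. Then

$$\chi=\hat P\,g_\gamma\,e^{(\rho_1-\rho_2)t^2\eta_2\eta_2'},\qquad\hat P=\exp\big[-\tfrac{\rho_1}2\{(\eta_1+\eta_1')^2+t^2(\eta_2+\eta_2')^2\}\big].$$

*Case 2: $q=1$ and $\rho_1>\rho_0$.* Take $\lambda=\lambda'=0$ and $\gamma=(1-\rho_1)/2$. Then

$$\chi=\hat P\,g_\gamma\,e^{-t^2\eta_2^2/2},\qquad\hat P=\exp\{-\tfrac{\rho_1}2(\eta_1+\eta_1')^2\}.$$

*Case 3: $q=1$ and $\rho_1\le\rho_0$.* Take $\lambda=t^2$, $\lambda'=0$, and $\hat P=1$. Then

$$\chi=\big(g_{1/4}e^{-\rho_1\tau\tau'}\big)\,g_{1/4}\,e^{\rho_1(\tau-\eta_1)\tau'}.$$

Here $\tau$ and $\tau'$ have size at most $C$, and $\tau-\eta_1$ has size at most $Ct^2$. By Lemma 2, we can fix $\rho_0$ so that the factor in parentheses has norm at most 2.

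In each case, write the last exponential as $1+(e^{\psi_1\psi_2}-1)$ and apply Lemma 2. In Case 2 we also use $1\le\rho_1/\rho_0$. We obtain

$$\chi=\hat P\,(f_0+f)\ \text{ on }K\times K,\qquad\|f\|_\flat\le C_2t^2\,\frac{\rho_1-\rho_2}{1-\rho_1},\tag{13}$$

provided the last bound is at most 1, where $C_2\ge1$ is a sufficiently large absolute constant. The function $f_0$ depends only on $(\tau,\tau')$. The function $f$ is real and even, and $f(0)=0$.

**Construction of $H$.** Take $t^2=\Lambda(\varepsilon)/(2C_2)$, so that $\|f\|_\flat\le\varepsilon/2$. Choose a flat $\mu$ of mass $\varepsilon'\le\varepsilon$ and a measure $\nu$ with $|\nu|\le\mu$ and $\hat\nu=f$ on $K\times K$. Since $f$ is real and even, we may replace $\nu$ by its real part. Its total mass is $f(0)=0$. Hence

$$L_1=\frac{L_0+P*(\mu-\nu)}{1+\varepsilon'}$$

is a probability measure, and $L_1\ge(1-\varepsilon)L_0$. By (13),

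$$\hat L_1=\hat P\,(f_0+\hat\mu)/(1+\varepsilon')\quad\text{on }K\times K.\tag{14}$$

Under $H_0$, the remaining coordinates are independent of $(X_1,X_2,Y_1,Y_2)$. Define $H$ by giving $(X_1,tX_2,Y_1,tY_2)$ the law $L_1$ and leaving the remaining coordinates independent with their model law. Discard $Y_2$ if $q=1$. Then $H\ge(1-\varepsilon)H_0$, so $H\in\mathcal N_\varepsilon$.

**Equal projections.** Suppose that $\angle(a)$ and $\angle(b)$ are both less than $\arctan t$. Under $H$, the characteristic function of $(a^\top X,b^\top Y)$ at $(s,s')$ is

$$\hat L_1\big(s(a_1,a_2/t),\,s'(b_1,b_2/t)\big)$$

times a factor involving only the other coordinates of $a$ and $b$. Here $b_2=0$ if $q=1$. The argument of $\hat L_1$ lies in $K\times K$. As long as $|a_2|\le t|a_1|$ and $|b_2|\le t|b_1|$, the following moves leave $\tau$, $\tau'$, and $\hat P$ unchanged:

- in Case 1, rotating $(a_1,a_2)$ and $(b_1,b_2)$ through a common angle;
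- in Case 2, changing $a_2$;
- in Case 3, rotating $(a_1,a_2)$.

By (14), these moves leave the projected law unchanged. Move until $|a_2|=t|a_1|$ or $|b_2|=t|b_1|$ first holds. In Case 2, renormalize $a$ afterwards, which does not affect $R$ by (ii). The resulting pair has the same value of $R_H$, and one of its angles is at least $\arctan t$.

Consequently, a maximizing sequence can be chosen in the closed set $\max\{\angle(a),\angle(b)\}\ge\arctan t$. This proves

$$\sin^2B_R(\varepsilon)\ge\frac{t^2}{1+t^2}\ge\frac{\Lambda(\varepsilon)}{4C_2}.$$

For a scale mixture, multiply a draw from $H$ by the independent mixing variable. This preserves both the inequality $H\ge(1-\varepsilon)H_0$ and the equalities between projected laws. ∎

### A.4. Proof of Theorem 3(b)

For an $\varepsilon$-contaminated $N(0,s^2)$ law, any upper quartile $w$ satisfies

$$\frac{3/4-\varepsilon}{1-\varepsilon}\le\Phi(w/s)\le\frac{3/4}{1-\varepsilon}.$$

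For $\varepsilon\le1/8$, these bounds lie in $[5/7,6/7]$ and within $C\varepsilon$ of $3/4$. The lower quartile behaves symmetrically. Thus $\log\operatorname{IQR}$ is within $C\varepsilon$ of its model value, for every nonzero linear combination of $(X,Y)$ and every $H\in\mathcal N_\varepsilon$.

It follows that, with $R=R_Q$ and uniformly in $(a,b)$,

$$|\operatorname{artanh}R_H(a,b)-\operatorname{artanh}r(a,b)|\le4C\varepsilon.$$

Every $(a,b)\in M_R(H)$ therefore has $\operatorname{artanh}r(a,b)\ge\operatorname{artanh}\rho_1-d$, where $d=8C\varepsilon$. Since $\tanh z-\tanh(z-d)\le de^{2d}(1-\tanh^2z)$, we obtain

$$\rho_1-r(a,b)\le C'\varepsilon(1-\rho_1)$$

with an absolute constant $C'$. Inequality (3) completes the proof. ∎

## References

Alfons, A., Croux, C., and Filzmoser, P. (2017), "Robust Maximum Association Estimators," *Journal of the American Statistical Association*, 112, 436–445.

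Berrendero, J. R., and Zamar, R. H. (2001), "Maximum Bias Curves for Robust Regression With Non-Elliptical Regressors," *The Annals of Statistics*, 29, 224–251.

Boente, G., and Kudraszow, N. (2020), "Robust Smoothed Canonical Correlation Analysis for Functional Data," arXiv:2011.10576.

Capéraà, P., and Garralda Guillem, A. I. (1997), "Taux de résistance des tests de rang d'indépendance," *Canadian Journal of Statistics*, 25, 113–124.

Chen, M., Gao, C., and Ren, Z. (2018), "Robust Covariance and Scatter Matrix Estimation Under Huber's Contamination Model," *The Annals of Statistics*, 46, 1932–1960.

Davies, P. L., and Gather, U. (2005), "Breakdown and Groups" (with discussion and rejoinder), *The Annals of Statistics*, 33, 977–1035.

Ferguson, T. S. (1962), "A Representation of the Symmetric Bivariate Cauchy Distribution," *The Annals of Mathematical Statistics*, 33, 1256–1266.

Gnanadesikan, R., and Kettenring, J. R. (1972), "Robust Estimates, Residuals, and Outlier Detection With Multiresponse Data," *Biometrics*, 28, 81–124.

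Han, A. K. (1987), "Non-Parametric Analysis of a Generalized Regression Model: The Maximum Rank Correlation Estimator," *Journal of Econometrics*, 35, 303–316.

Huber, P. J. (1964), "Robust Estimation of a Location Parameter," *The Annals of Mathematical Statistics*, 35, 73–101.

Hult, H., and Lindskog, F. (2002), "Multivariate Extremes, Aggregation and Dependence in Elliptical Distributions," *Advances in Applied Probability*, 34, 587–608.

Jin, J., and Cui, H. J. (2010), "Asymptotic Distributions in the Projection Pursuit Based Canonical Correlation Analysis," *Science China–Mathematics*, 53, 485–498.

Martin, R. D., Yohai, V. J., and Zamar, R. H. (1989), "Min-Max Bias Robust Regression," *The Annals of Statistics*, 17, 1608–1630.

Pfeiffer, P., Alfons, A., and Filzmoser, P. (2023), "Efficient Computation of Sparse and Robust Maximum Association Estimators," arXiv:2311.17563.

Raymaekers, J., and Rousseeuw, P. J. (2021), "Fast Robust Correlation for High-Dimensional Data," *Technometrics*, 63, 184–198.

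Werner, T. (2021), "Quantitative Robustness of Instance Ranking Problems," arXiv:2103.07198.

Yohai, V. J., and Zamar, R. H. (1993), "A Minimax-Bias Property of the Least α-Quantile Estimates," *The Annals of Statistics*, 21, 1824–1842.
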